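# Locating the Optimal Variational GNE Without Error Bounds in Linearly Coupled Monotone Games With Separable Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a merely monotone game, a strategy profile can have an arbitrarily small residual and still be far from every variational generalized Nash equilibrium (v-GNE). This paper studies how much information is needed to locate the optimal v-GNE in distance. The games have a polytope as feasible set, linear coupling, and $q$ private cost terms, each an arbitrary convex function of one linear form. The optimal v-GNE is selected by a preference game of the same form, which includes minimizing a separable convex evaluation function. If the cost coupling is monotone and the preference coupling is paramonotone, a coordinator-free algorithm recovers the v-GNE set and the optimal v-GNE set to Hausdorff distance $\varepsilon$ with $O(q\log(K/\varepsilon))$ scalar proximal evaluations. Here $K$ depends only on the matrices and on a bound for the strategies and marginal costs. No error bound, smoothness or strict convexity is needed, but the matrices are shared and arithmetic is exact. At high accuracy, a lower bound for deterministic algorithms matches this count up to a constant factor. If monotonicity, paramonotonicity or separability is dropped, no finite deterministic bound exists in general.**

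***Index Terms*—Equilibria selection, generalized Nash equilibrium (GNE), merely monotone games, proximity theorem, query complexity.**

## I. Introduction

Generalized games describe agents who minimize their own costs while sharing limited resources [2]. When the game is merely monotone, its variational generalized Nash equilibria (v-GNEs) may form a continuum, and the agents must agree on one of them. Benenati *et al.* [3], [4] selected an equilibrium by the hybrid steepest descent method [5]. He and Wang [1] proposed a distributed version for linearly coupled costs, together with a relaxation intended to accelerate it. The convergence statements for selection in these works are asymptotic, so they do not tell the agents when they are close to the desired equilibrium.

Later work on hierarchical variational inequalities provides rates for residuals and gap functions [6]–[8]. Turning such rates into distances requires sharpness or a similar condition. The difficulty is visible for one agent with cost $\eta x$ on $[0,1]$: every strategy has residual at most $|\eta|$, while the equilibrium depends on the sign of $\eta$. Indeed, Zhang *et al.* [9] proved that zero-respecting first-order methods cannot, in general, approximate even the optimal value of a selection problem.

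Stronger results are known for a single separable minimization problem. Hochbaum and Shanthikumar [10] locate one minimizer in distance, using a number of evaluations that grows linearly with the largest subdeterminant of the constraints. Dong *et al.* [11] need only $O(q\log(q/\varepsilon))$ subgradients for $q$ terms of bounded dimension, but they control only the objective value. Neither result covers games or selection.

This paper asks when the optimal v-GNE can be located in distance with an effort that does not depend on how flat the costs are. The contributions are as follows.

1) Consider linearly coupled games on a polytope, with $q$ univariate convex cost terms, monotone cost coupling and paramonotone preference coupling. The whole v-GNE set and the whole optimal v-GNE set are recovered to distance $K2^{-L}$ with $48qL$ scalar proximal evaluations (Theorem 2). The convex terms affect $K$ only through a bound on their slopes. Per term, the effort is that of a constant number of bisection searches, whatever the number of agents.

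2) For deterministic algorithms and small $\varepsilon$, this count is optimal up to an absolute factor, including its dependence on the conditioning of the coupling (Theorem 3).

3) The two matrix hypotheses are exact in the following sense. Every non-monotone cost coupling, and in dimension at least three every non-paramonotone preference coupling, occurs in a family of problems with no finite deterministic bound. One cost term of two variables has the same effect (Theorem 4).

Compared with [1], the coupling need not be symmetric, the preferences may be coupled, and Slater's condition is not needed. On the other hand, the constraints are polyhedral and the nonlinear terms are univariate. The algorithm is also less local: the matrices are shared, and every agent solves the same auxiliary problems. Only evaluations of the private terms are counted.

Several tools are borrowed. Monotone curves joined by a linear network go back to Minty [12], and circuit exchange arguments appear in [10], [13]. Refinement of piecewise linear models is classical [14]. The search combines corner cutting [15], graded meshes [16], and a charging rule in the style of [17].

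Section II gives preliminaries, and Section III formulates the problem and the algorithms. Section IV analyzes them. Section V proves the lower bounds, and Section VI concludes.

## II. Preliminary

### A. Notations

Distances, including the Hausdorff distance $d_H$, are taken in the maximum norm. The $l$th coordinate of a vector $z$ is $z[l]$. For $y\in\mathbb R^2$, let $\pi(y)=y_1y_2$. Vector inequalities are componentwise.

A square matrix $D$ is *monotone* if $y^TDy\ge0$ for all $y$. In that case $y^TDy=0$ implies $(D+D^T)y=0$, and hence $Dy=0$ implies $D^Ty=0$. A monotone $D$ is *paramonotone* if $y^TDy=0$ implies $Dy=0$. Then $\mathrm{Ker}(D+D^T)\subseteq\mathrm{Ker}(D)$, so there is $\beta\ge0$ with

$$\|Dy\|_1^2\le\beta\,y^TDy\quad\text{for all }y.\tag{1}$$

Symmetric positive semidefinite matrices are paramonotone. This condition is also used for the upper level in [5].

### B. Operator Theory

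A *curve* is the graph of $\partial f$ for a proper, lower semicontinuous, convex function $f$ on $\mathbb R$. It is traced by

$$g(t)=(\mathrm{prox}_f(t),\ t-\mathrm{prox}_f(t)),\qquad \mathrm{prox}_f=(Id+\partial f)^{-1}.$$

Both coordinates are nondecreasing, and their sum $t$ is called the *parameter* of the point. Conversely, every map $g:\mathbb R\to\mathbb R^2$ with these two properties traces a curve. The following facts are standard [18].

- **(F1)** Points $y,y'$ of a curve satisfy $\pi(y-y')\ge0$. If equality holds, the segment between them lies on the curve.
- **(F2)** If $\pi(y-P)\ge0$ for all $y$ on a curve, then $P$ lies on the curve.
- **(F3)** A maximally monotone operator with bounded domain has a zero.

### C. Conformal Decompositions

Let $W$ be a linear subspace. An *elementary vector* is a nonzero vector of $W$ with inclusion-minimal support. The *circuit imbalance* $\kappa\ge1$ is the largest ratio between the absolute values of two nonzero entries of an elementary vector. It is always finite. If $W$ is the kernel of an integer matrix, $\kappa$ is at most the largest absolute subdeterminant [13, Proposition 3.2].

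A vector $c$ *conforms* to $\Delta$ if $c[l]\Delta[l]>0$ whenever $c[l]\ne0$. Every $\Delta\in W$ is a sum of elementary vectors conforming to it [13, Lemma 2.1].

*Lemma 1:* Let $\Delta\in W$ and let $J$ be a set of coordinates. Then $\Delta=c+e$, where $c,e\in W$ conform to $\Delta$, the vector $c$ vanishes on $J$, and $\|e\|_\infty\le\kappa\sum_{l\in J}|\Delta[l]|$.

*Proof:* In a conformal decomposition of $\Delta$, let $e$ be the sum of the vectors that do not vanish on $J$. The norm of each is at most $\kappa$ times the sum of its absolute entries on $J$. Add these bounds and use conformality. ■

## III. Game Formulation & Distributed Algorithm

### A. Game Formulation

Agent $i\in\{1,\dots,N\}$ chooses $x_i\in\mathbb R^{n_i}$, and $x=\mathrm{col}(x_1,\dots,x_N)\in\mathbb R^n$. Let $B$ have rows $b_1^T,\dots,b_p^T$. The first $q\ge1$ rows define cost terms. The others collect all local and shared constraints:

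$$\mathcal X=\{x\mid b_j^Tx\le\alpha_j,\ q<j\le p\}.$$

The cost of agent $i$ is

$$J_i(x)=\sum_{j\in T_i}f_j(b_j^Tx)+\tfrac12x_i^TC_{ii}x_i+\sum_{k\ne i}x_i^TC_{ik}x_k,\tag{2}$$

where $C_{ii}$ is symmetric and $T_i$ contains the indices $j\le q$ for which $b_j^Tx$ involves $x_i$. Typically $b_j^Tx$ is one coordinate or one agent's total output. Shared congestion terms are also allowed.

The agents' preferences among equilibria have the same form, with terms $\phi_j$ and matrix $D$. Using the same rows $b_j$ loses no generality, since terms may be zero. The two game mappings are

$$F(x)=Cx+\sum_{j\le q}\partial f_j(b_j^Tx)\,b_j,\qquad H(x)=Dx+\sum_{j\le q}\partial\phi_j(b_j^Tx)\,b_j.$$

Let $\mathrm{Sol}(\mathcal K,F)$ be the set of $x\in\mathcal K$ for which some $\xi\in F(x)$ satisfies $\xi^T(y-x)\ge0$ for all $y\in\mathcal K$. The v-GNE set and the optimal v-GNE set are

$$S=\mathrm{Sol}(\mathcal X,F),\qquad\Theta^*=\mathrm{Sol}(S,H).\tag{3}$$

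*Assumption 1:* The set $\mathcal X$ is nonempty and bounded, and $f_j,\phi_j:\mathbb R\to\mathbb R$ are convex. A number $R$ is given such that $|u|+|v|<R$ whenever $j\le q$, $x\in\mathcal X$, $u=b_j^Tx$ and $v\in\partial f_j(u)\cup\partial\phi_j(u)$.

*Assumption 2:* The matrix $C$ is monotone, and $D$ is paramonotone.

*Assumption 3:* The communication graph is connected. All agents know $B,\alpha,C,D,R$, and each $f_j$ and $\phi_j$ is known to one agent. Arithmetic and messages are exact.

A *query* is one evaluation of $\mathrm{prox}_{f_j}$ or $\mathrm{prox}_{\phi_j}$ by its owner, who then floods this one number through the graph.

*Remark 1:* If $D$ is symmetric, $\Theta^*$ is the set of minimizers of $\frac12x^TDx+\sum_j\phi_j(b_j^Tx)$ over $S$. The case $D=0$ is selection by a separable evaluation function, as in [1]. The sets (3) depend discontinuously on the costs, as the example in Section I shows, which is why exact answers are assumed.

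To write the KKT conditions, define the subspace

$$W=\{z=(x,u,v,w)\mid u=Bx,\ Cx+B^Tv=0,\ w=Dx\},\tag{4}$$

and let $\kappa$ be its circuit imbalance. It depends only on $B$, $C$ and $D$. For $z\in W$, write $z_j=(u_j,v_j)$. The blocks of another vector $c\in W$ are written $c^x,c^u,c^v,c^w$.

For $j\le q$, let $G_j$ be the curve of $f_j$. For $j>q$, let $G_j$ be the curve of the indicator function of $(-\infty,\alpha_j]$. Put

$$Z(G)=\{z\in W\mid z_j\in G_j,\ j=1,\dots,p\}.$$

Since $\mathcal X$ is a polyhedron, $S$ is the projection of $Z(G)$ onto $x$. Both sets are nonempty by (F3), applied to $F+N_{\mathcal X}$.

For $c,\Delta\in W$, definition (4) gives $\sum_jc^u_j\Delta^v_j=-(c^x)^TC\Delta^x$. Monotonicity of $C$ therefore yields

$$\sum_j\pi(c_j)=-(c^x)^TCc^x\le0,\tag{5}$$

$$\sum_j\pi(c_j)=0\ \Longrightarrow\ \sum_j\left(c_j^u\Delta_j^v+\Delta_j^uc_j^v\right)=0.\tag{6}$$

The next lemma is the analogue of the classical description of the solutions of a monotone linear complementarity problem [19].

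*Lemma 2:* Let $z^\circ\in Z=Z(G)$. Then $Z$ is the polyhedron

$$\{z\in W\mid (C+C^T)(x-x^\circ)=0,\ (u_j,v_j^\circ)\in G_j,\ (u_j^\circ,v_j)\in G_j\ \ \forall j\}.\tag{7}$$

Moreover, a vector of $W$ belongs to $Z$ if each of its coordinates $u_j,v_j$ lies in the range of that coordinate over $Z$.

*Proof:* Let $z\in Z$. By (F1) and (5), all products $\pi(z_j-z_j^\circ)$ vanish, and so does $(x-x^\circ)^TC(x-x^\circ)$. Hence $z$ lies in (7).

Conversely, let $z$ lie in (7). Applying (F1) to $(u_j,v_j^\circ)$ and $(u_j^\circ,v_j)$ gives $\pi(z_j-z_j^\circ)\le0$. These products sum to zero by (5), so each vanishes. Thus $z_j$ is one of the two points, and $z\in Z$. The conditions involving $G_j$ confine $u_j$ and $v_j$ to closed intervals, so (7) is a polyhedron.

Finally, the set $\{z_j\mid z\in Z\}\subseteq G_j$ is convex, and any two of its points share a coordinate. It therefore lies on a horizontal or vertical line and equals the product of its two coordinate ranges. ■

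In particular, $S$ is a nonempty polytope. Applying the same reasoning to $(S,D,\phi)$ shows that $\Theta^*$ is one too.

### B. Distributed Optimal Equilibrium Seeking

*Gridded game.* Let $g_j$ trace $G_j$, $j\le q$. By Assumption 1, the first coordinates of $g_j(-R)$ and $g_j(R)$ lie strictly below and above the range of $b_j^Tx$ on $\mathcal X$. We may therefore replace $G_j$ by horizontal rays outside the parameter interval $[-R,R]$ without changing $Z(G)$. The same is done for $\phi_j$.

Fix an integer $L\ge1$ and put $h=2R\,2^{-L}$. Let $\bar g_j$ be the piecewise affine interpolant of $g_j$ on the grid $R+h\mathbb Z$, and let $\bar G_j$ be its curve. The constraint curves are never changed. Put $\bar Z=Z(\bar G)$, with projection $\bar S\subseteq\mathcal X$. Algorithm 1 finds $\bar Z$ exactly while reading only a small part of the grid.

*Meshes.* For each $j\le q$, the algorithm keeps a partition of the parameter line into closed intervals, called *cells*. Initially these are $[(2k-1)R,(2k+1)R]$, $k\in\mathbb Z$. Cells are refined by bisection, never below length $h$. Their endpoints are called *nodes*, and $\bar g_j$ is known at every node.

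*Model curves.* For consecutive nodes $s^-<s<s^+$, let

$$a^-=\bar g_j(s)-\bar g_j(s^-),\qquad a^+=\bar g_j(s^+)-\bar g_j(s).$$

The *piece* of $s$ is a path from $\bar g_j(s)-a^-/2$ to $\bar g_j(s)+a^+/2$. If both cells at $s$ have length $h$, the node is *resolved* and the path follows $\bar G_j$. Otherwise the path is the straight segment, which cuts the corner at $\bar g_j(s)$.

The pieces join to a piecewise linear curve $M_j$ with horizontal ends. Set $M_j=G_j$ for $j>q$. By (F3), $Z(M)\ne\emptyset$.

*Energies and targets.* Given $z\in Z(M)$ and $j\le q$, choose a node $s_j$ whose piece contains $z_j$. If $s_j$ is resolved, put $E_j=0$. Otherwise put

$$E_j=\min\{\pi(z_j-\bar g_j(s_j^-)),\ \pi(\bar g_j(s_j^+)-z_j)\}\ge0.\tag{8}$$

When $E_j>0$, the *target* $\tau_j$ is found as follows. Start at a longest cell adjacent to $s_j$, and move to a strictly longer neighboring cell as long as one exists.

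**Algorithm 1** Equilibrium Set of the Gridded Game

*Input:* $(\mathcal X,C,f)$ and $L$.

*Initialization:* Query every $f_j$ at $\pm R$. Every cell has credit $0$ when it is created.

1. *Phase 1:* Compute some $z\in Z(M)$ and its energies. If all $E_j=0$, set $z^\circ=z$ and go to line 4.
2. For every $j$ with $E_j>0$, add $\lambda E_j$ to the credit of $\tau_j$. Here $\lambda$ is the largest number that keeps all credits at most $1$.
3. Bisect each cell with credit $1$, querying its midpoint if it lies in $(-R,R)$. Go to line 1.
4. *Phase 2:* For each $j\le q$, find the maximal horizontal and vertical segments of $\bar G_j$ through $z_j^\circ$ by binary search on the grid.
5. Return the polyhedron (7) for $\bar G$, and its projection $\bar S$.

**Algorithm 2** Optimal v-GNE Seeking

1. Run Algorithm 1 on $(\mathcal X,C,f)$ to obtain $\bar S$.
2. Run Algorithm 1 on $(\bar S,D,\phi)$, and call the resulting polytope $\bar\Theta^*$.

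*Remark 2:* All agents run the algorithms with the same deterministic tie-breaking. They thus hold identical outputs without a coordinator, and only query answers are transmitted. There are no step sizes, and $\kappa$ and $\beta$ are not used. Line 1 of Algorithm 1 is a finite problem on public data, since fixing one linear part of each curve leaves a system of linear inequalities. Practical methods for monotone linear-quadratic games are given in [20].

## IV. Algorithm Development & Convergence Analysis

Assumptions 1–3 hold throughout this section.

### A. Algorithm Development

A query is useful when it is made near the unknown solution. Corner cutting ensures that every term whose solution lies elsewhere contributes at least its energy to the nonpositive sum (5). A fixed share of the energy must then belong to terms for which a query is useful.

The meshes stay *graded*, meaning that adjacent cells differ in length by a factor of at most two. Indeed, at most one cell per mesh is bisected in an iteration, and that cell has no longer neighbor.

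*Lemma 3:* Let $z\in Z(M)$, $j\le q$, and let $y\in\bar G_j$ have parameter $t$. Then $\pi(y-z_j)\ge-5E_j$. If $t\notin(s_j^-,s_j^+)$, then $\pi(y-z_j)\ge E_j$.

*Proof:* If $s_j$ is resolved, then $z_j\in\bar G_j$ and (F1) gives both claims. Otherwise, translate the plane so that $\bar g_j(s_j)=0$. Then $z_j=(\theta a^+-(1-\theta)a^-)/2$ for some $\theta\in[0,1]$. Define the nonnegative vectors

$$\omega=(1-\theta)a^-/2,\qquad\ell=z_j+a^-,\qquad r=a^+-z_j.$$

They satisfy $E_j=\min\{\pi(\ell),\pi(r)\}$ and

$$-z_j\le\omega\le\ell\le a^-+a^+/2,\qquad r\ge\omega+a^+/2.\tag{9}$$

If $t\le s_j^-$, then $z_j-y\ge\ell$. If $t\ge s_j^+$, then $y-z_j\ge r$. In both cases $\pi(y-z_j)\ge E_j$.

Now let $t\in[s_j^-,s_j]$. Then $-\ell\le y-z_j\le\omega$, so

$$\pi(y-z_j)\ge-\max\{\omega_1\ell_2,\ \omega_2\ell_1\}.$$

By (9), $\omega_1\ell_2\le\pi(\ell)$, and $\sigma:=\omega_1a_2^++\omega_2a_1^+\le2\pi(r)$. Since $\omega$ is a multiple of $a^-$, we have $\omega_1a_2^-=\omega_2a_1^-$. Hence

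$$\omega_1a_2^-(a_1^++a_2^+)=a_1^-\omega_2a_1^++a_2^-\omega_1a_2^+\le(a_1^-+a_2^-)\sigma.$$

The two coordinate sums are the lengths of adjacent cells, so grading gives $\omega_1a_2^-\le2\sigma$. By (9) again,

$$\omega_1\ell_2\le\omega_1a_2^-+\omega_1a_2^+/2\le5\sigma/2\le5\pi(r).$$

Thus $\omega_1\ell_2\le5E_j$. Exchanging the coordinates gives $\omega_2\ell_1\le5E_j$. The case $t\in[s_j,s_j^+]$ follows by reflection through the origin. ■

*Theorem 1:* Under Assumptions 1–3, Algorithm 1 returns $\bar Z$ exactly after at most $2q+22qL$ queries. This bound does not depend on $B$, $C$ or the number of constraints.

*Proof:* Fix $z^*\in\bar Z$, and let $t_j^*$ be the parameter of $z_j^*$. In a given iteration, let $I=\{j\le q\mid t_j^*\in(s_j^-,s_j^+)\}$. Apply (5) to $z^*-z$. The terms with $j>q$ are nonnegative by (F1), so Lemma 3 gives

$$0\ge\sum_{j\le q,\ j\notin I}E_j-5\sum_{j\in I}E_j,\qquad\text{that is,}\qquad\sum_{j\le q}E_j\le6\sum_{j\in I}E_j.\tag{10}$$

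Call a cell $\tau$ of mesh $j$ *near* if its length satisfies $|\tau|\ge2h$ and $\mathrm{dist}(t_j^*,\tau)<|\tau|$. There are $L$ possible lengths, and at most three near cells of each length per mesh. So at most $3qL$ near cells ever occur.

If $j\in I$ and $E_j>0$, then $\tau_j$ is near. Indeed, the starting cell of the walk is near. A move from a cell $\tau$ increases the distance to $t_j^*$ by at most $|\tau|$ and doubles the length, so it preserves nearness.

By (10), at least one sixth of the credit issued in each iteration goes to near cells. No cell receives more than $1$, so the total credit is at most $18qL$. Each bisection uses a full unit, and each nonfinal iteration makes a bisection. Phase 1 therefore stops after at most $18qL$ bisections. At that point all $E_j$ vanish, so Lemma 3 and (F2) give $z^\circ\in\bar Z$.

Each segment sought in Phase 2 is a single point or a union of grid intervals. Both coordinates of $\bar g_j$ are monotone, so four binary searches of at most $L$ queries each find the ends. Lemma 2 then gives $\bar Z$. Adding the $2q$ initial queries completes the count. ■

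### B. Convergence Analysis

It remains to compare the gridded game with the true one. An arbitrary small perturbation of the costs can move $S$ across the whole feasible set. The next two lemmas show that interpolation cannot.

*Lemma 4:* With $Z=Z(G)$ and $\delta=q\kappa h$, we have $d_H(Z,\bar Z)\le\delta$.

*Proof:* Let $z\in Z$, let $\bar z\in\bar Z$ minimize $\|z-\bar z\|_1$, and put $\Delta=z-\bar z$. Call $j\le q$ *short* if no grid point lies strictly between the parameters of $z_j$ and $\bar z_j$. Both points then lie in the rectangle spanned by $g_j$ at two consecutive grid points, so $\|\Delta_j\|_1\le h$.

Call all other indices, including all $j>q$, *long*. For a long $j$ with $\Delta_j\ne0$, there is a point $y_j\in\bar G_j\setminus\{\bar z_j\}$ lying componentwise between $\bar z_j$ and $z_j$. For $j\le q$ take the common point at an intermediate grid parameter, and for $j>q$ take $z_j$. In particular, $\pi(\Delta_j)\ge0$ for all long $j$.

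Apply Lemma 1 with $J$ consisting of the coordinates $u_j,v_j$ of the short indices. This gives $\Delta=c+e$ with $\|e\|_\infty\le\delta$. We show that $c=0$.

The vector $c$ conforms to $\Delta$ and vanishes at the short indices. Hence $\pi(c_j)$, $c_j^u\Delta_j^v$ and $\Delta_j^uc_j^v$ are nonnegative for every $j$. By (5) the first numbers all vanish, and then by (6) so do the others.

Consequently, whenever $c_j\ne0$, the vector $\Delta_j$ is horizontal or vertical and $c_j$ is a positive multiple of it. The segment from $\bar z_j$ to $y_j$ has this direction and lies on $\bar G_j$ by (F1). So $\bar z+\theta c\in\bar Z$ for small $\theta>0$. If $c\ne0$, this point is closer to $z$ in the $1$-norm, a contradiction.

Thus $\|\Delta\|_\infty\le\delta$. The argument used only that the two families of curves agree on the grid, so it also applies with $Z$ and $\bar Z$ exchanged. ■

At the selection level, the feasible set itself is perturbed. This is where paramonotonicity is needed.

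*Lemma 5:* $d_H(\Theta^*,\bar\Theta^*)\le2p(1+\beta)\kappa^2\delta$.

*Proof:* Let $\bar\phi_j$ be a convex function whose curve is the gridded curve of $\phi_j$. Define the nonempty polyhedra

$$Y=\{z\in Z\mid x\in\Theta^*\},\qquad\bar Y=\{z\in\bar Z\mid x\in\bar\Theta^*\}.$$

Take $\bar z\in\bar Y$, let $z\in Y$ minimize $\|\bar z-z\|_1$, and put $\Delta=\bar z-z$. Choose $\eta_j\in\partial\phi_j(u_j)$ and $\bar\eta_j\in\partial\bar\phi_j(\bar u_j)$ such that

$$\xi=Dx+\sum_{j\le q}\eta_jb_j,\qquad\bar\xi=D\bar x+\sum_{j\le q}\bar\eta_jb_j$$

satisfy the variational inequalities on $S$ and $\bar S$, respectively. Let $J$ be the set of $u$- and $v$-coordinates with $|\Delta[l]|\le\delta$. It has at most $2p$ elements.

*1) An exchange inequality.* Let $c\in W$ conform to $\Delta$ and vanish on $J$. Suppose $c[l]>0$ for a $u$- or $v$-coordinate. Then $\bar z[l]>z[l]+\delta$. By Lemma 4, some point of $Z$ has its $l$th coordinate above $z[l]$, and some point of $\bar Z$ has it below $\bar z[l]$. Negative entries are treated in the same way. Lemma 2 now gives $z+\theta c\in Z$ and $\bar z-\theta c\in\bar Z$ for small $\theta>0$. Therefore

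$$\xi^Tc^x\ge0\ge\bar\xi^Tc^x.\tag{11}$$

Suppose $j\le q$ and $c_j^u\ne0$. Then $|\bar u_j-u_j|>\delta\ge h$. So the curves of $\phi_j$ and $\bar\phi_j$ have a common point $(u_j',\eta_j')$ with $u_j'$ strictly between $u_j$ and $\bar u_j$. Monotonicity places $\eta_j'$ between $\eta_j$ and $\bar\eta_j$, and gives $(\bar\eta_j-\eta_j)c_j^u\ge0$. By (11),

$$0\ge(\bar\xi-\xi)^Tc^x=(c^x)^TD\Delta^x+\sum_{j\le q}(\bar\eta_j-\eta_j)c_j^u,\tag{12}$$

and every term of the last sum is nonnegative.

*2) The block $\Delta^w=D\Delta^x$ is small.* Lemma 1 with the set $J$ gives $\Delta=c+e$ with $\|e\|_\infty\le2p\kappa\delta$. By (12), $(c^x)^TD\Delta^x\le0$. By (1),

$$\|\Delta^w\|_1^2\le\beta(\Delta^x)^TD\Delta^x\le\beta(e^x)^TD\Delta^x\le2p\beta\kappa\delta\,\|\Delta^w\|_1.$$

Hence $\|\Delta^w\|_1\le2p\beta\kappa\delta$.

*3) The whole difference is small.* Apply Lemma 1 again, now with $J$ enlarged by all $w$-coordinates. This gives a new decomposition $\Delta=c+e$ with

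$$\|e\|_\infty\le\kappa(2p\delta+2p\beta\kappa\delta)\le2p(1+\beta)\kappa^2\delta.$$

Here $Dc^x=0$, and hence $D^Tc^x=0$. So equality holds in (12). With (11), this gives $\xi^Tc^x=0$. It also gives $\bar\eta_j=\eta_j'=\eta_j$ whenever $j\le q$ and $c_j^u\ne0$.

By (F1), $\eta_j\in\partial\phi_j(u_j+\theta c_j^u)$ for small $\theta>0$. Thus $\xi\in H(x+\theta c^x)$, and

$$\xi^T(y-x-\theta c^x)=\xi^T(y-x)\ge0\quad\text{for all }y\in S.$$

So $z+\theta c\in Y$, and the choice of $z$ forces $c=0$. This proves the bound for $\|\Delta\|_\infty$. The argument is symmetric in the true and gridded problems. ■

The main result follows.

*Theorem 2:* Suppose Assumptions 1–3 hold, and let $L\ge1$. After at most $48qL$ queries, Algorithm 2 gives every agent the same nonempty polytopes $\bar\Theta^*\subseteq\bar S\subseteq\mathcal X$, and

$$d_H(\bar S,S)\le2q\kappa R\,2^{-L},\qquad d_H(\bar\Theta^*,\Theta^*)\le K2^{-L},\tag{13}$$

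where $K=4pq(1+\beta)\kappa^3R$. In particular, accuracy $\varepsilon<K$ is reached with $48q\lceil\log_2(K/\varepsilon)\rceil$ queries.

*Proof:* The set $\bar S$ is a nonempty polytope in $\mathcal X$, and $D$ is monotone. So Theorem 1 applies to both calls, and each uses at most $24qL$ queries. Lemmas 4 and 5 with $h=2R\,2^{-L}$ give (13). ■

Since the whole v-GNE set is recovered, other selection criteria need no further cost queries.

*Corollary 1:* Under Assumptions 1–3, let $\phi$ be $\Lambda$-Lipschitz on $\mathcal X$, not necessarily convex or separable. Every minimizer $\hat x$ of $\phi$ over $\bar S$ satisfies

$$\mathrm{dist}(\hat x,S)\le\delta,\qquad|\phi(\hat x)-\min\nolimits_S\phi|\le\Lambda\delta.$$

If $\phi$ is also $m$-strongly convex, then $\hat x$ is within $\delta+2\sqrt{\Lambda\delta/m}$ of the minimizer $x^*$ of $\phi$ over $S$.

*Proof:* The first two bounds follow from $d_H(S,\bar S)\le\delta$. For the last, take $x'\in S$ within $\delta$ of $\hat x$. Then $\frac m2\|x'-x^*\|_2^2\le\phi(x')-\phi(x^*)\le2\Lambda\delta$. ■

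## V. Limits of Acceleration

The lower bounds use resisting oracles in the manner of [21]. They apply to deterministic algorithms, even centralized ones that output only one point near $\Theta^*$.

*Theorem 3:* There is an absolute constant $\kappa_1$ with the following property. For every even $q$ and every $\bar\kappa\ge\kappa_1$, there are public data satisfying Assumption 2, with $p=4q$, $R=3$, $D=0$ and $\kappa\le\bar\kappa$. For these data, any deterministic algorithm that reaches accuracy $\varepsilon<1$ for all costs satisfying Assumption 1 needs, in the worst case, at least

$$\frac q2\log_5\frac{\bar\kappa}{4\kappa_1\varepsilon}$$

queries. This matches Theorem 2 up to an absolute factor when $\bar\kappa/\varepsilon\ge\max\{q,16\kappa_1^2\}$.

*Proof:* Take $q/2$ independent blocks and $\phi_j=0$. Each block has three scalar agents with strategies in $[-1,1]$ and game mapping

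$$\big(f_1'(x_1)-\mu x_3,\ \ f_2'(x_2)+\mu x_3,\ \ \mu(x_1-x_2)\big).$$

Its coupling matrix is skew-symmetric. Let $\kappa_1$ be the circuit imbalance of one block for $\mu=1$, and set $\mu=\kappa_1/\bar\kappa\le1$. Changing $\mu$ only multiplies the $v$-coordinates of $W$ by $\mu$, and each elementary vector lies in one block. Hence $\kappa\le\bar\kappa$.

In each block, the adversary answers for both terms with one strictly increasing derivative. This derivative is fixed outside an interval $(a-\rho,a+\rho)$ and has values $\pm\rho$ at $a\pm\rho$. Initially $a=0$, $\rho=1/2$, and the derivative is the identity outside the interval.

On a query at $t$, the adversary moves $a$ to $a+\rho/2$ if $t\le a$, and to $a-\rho/2$ otherwise. It then divides $\rho$ by $5$ and fills the two gaps affinely. With the new values, the undetermined parameters form the interval $(a-2\rho,a+2\rho)$. This interval excludes $t$, so the answer is determined.

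After $k$ queries to the block, $\rho=5^{-k}/2$. Let $\nu=\min\{\rho/2,\mu\}$. Complete the derivatives by $f_1'(a)=\pm\nu=-f_2'(a)$ and affine interpolation. The game mapping vanishes at $(a,a,\pm\nu/\mu)$. This is the only equilibrium: Lemma 2 and strict convexity fix $x_1=x_2=a$, and the first agent's interior optimality condition then fixes $x_3$.

Both signs are consistent with all answers. Accuracy $\varepsilon<1$ therefore requires $\nu/\mu\le\varepsilon$, that is, $k\ge\log_5(1/(4\mu\varepsilon))$ in every block. ■

For the last result, queries are made stronger. They may ask for a value, a gradient, or a proximal point with any finite step size. A family of problems is *unresolvable* if there is $\varepsilon_0>0$ such that, for every $k$, every deterministic algorithm with $k$ queries errs by at least $\varepsilon_0$ on some member.

*Theorem 4:* In each case below there is an unresolvable family with fixed public data, a polytope $\mathcal X$, and smooth convex terms whose gradients on $\mathcal X$ are uniformly bounded.

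1. $C$ is any non-monotone matrix, and $D$ is arbitrary.
2. $n\ge3$, $C=0$, and $D$ is any matrix that is not paramonotone.
3. $C=D=0$, $\mathcal X=[-1,1]^2$, and there is one cost term $f(x_1,x_2)$ of two variables, with proximal points taken over $\mathcal X$.

*Proof:* A query *probes* the point at which it evaluates the term, or the proximal point it returns. Changing a term away from the probed points, while keeping it convex, changes no answer.

1) Choose $d$ with $\gamma=-d^TCd>0$, and let $\mathcal X=\{td\mid |t|\le1\}$. Take one row $b_1$ with $b_1^Td=1$, and let $\phi_1(t)=\Lambda t$ with $\Lambda>|d^TDd|$. Then $d^TH>0$ on $\mathcal X$, so $\Theta^*$ consists of the equilibrium with the least $t$.

Given $k$, fix a nonzero smooth $\psi$ with compact support in $(0,1/(k+1))$ and $|\psi''|\le\gamma$. Choose $0<\eta<\max\psi'$, and answer with $f_1(t)=\gamma t^2/2-\eta t$. Then $d^TF=-\eta$, and the only equilibrium is $t=1$.

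After $k$ queries, some open subinterval of $(-1,0)$ of length $1/(k+1)$ contains no probed point. Add to $f_1$ the translate of $\psi$ supported there. The result is convex and gives the same answers. Now $d^TF$ has a zero at some $t<0$, so the two optimal equilibria are at least $\|d\|_\infty$ apart.

*An adversary for cases 2 and 3.* The adversary keeps a smooth function $g$ on $\mathbb R$ with $\inf g''>1/2$, $\sup g''<2$, and minimizer $a\in(-1/2,1/2)$. Initially $g(t)=t^2/2$. A query about $g$ at $t$ probes $a$ only if $t=a$.

In that event, the adversary first replaces $g$ by $g+\theta\psi$. Here $\theta>0$ is small, $\psi'(a)>0$, and $\psi$ is smooth with support in a small neighborhood of $a$ containing no earlier probed point. The minimizer moves to another point of that neighborhood. Thus, after $k$ queries, the current minimizer $a$ lies in an open interval $U$ containing no probed point.

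2) There is $d_3$ with $d_3^TDd_3\le0$ and $D^Td_3\ne0$. If $D$ is not monotone, take $d_3^TDd_3<0$. Otherwise take $d_3^TDd_3=0$ with $Dd_3\ne0$, and note that $D^Td_3=-Dd_3$.

Since $n\ge3$, we can choose $d_1,d_2$ such that $d_1,d_2,d_3$ are independent, $d_3^TDd_1=1$ and $d_3^TDd_2=-1$. Let

$$\mathcal X=\{t_1d_1+t_2d_2+t_3d_3\mid |t_j|\le1\},$$

and choose rows with $b_j^Tx=t_j$ on $\mathcal X$. Put $f_3=\phi_1=\phi_2=0$ and $\phi_3(t)=-(d_3^TDd_3)t^2/2$, which is convex.

Answer queries about both $f_1$ and $f_2$ with $g$. At the end, set $f_1=g$ and $f_2=g\pm\theta\psi$, with $\psi$ supported in $U$, $\psi'(a)>0$ and $\theta$ small. The minimizer $a'$ of $f_2$ lies below or above $a$, according to the sign.

The set $S$ is the segment $t_1=a$, $t_2=a'$, $|t_3|\le1$, and $d_3^TH=a-a'$ on it. So the optimal equilibrium has $t_3=-1$ for one sign and $t_3=1$ for the other. These two points are at least $2/\|b_3\|_1$ apart.

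3) Answer with $f(x)=g(x_1)$, applying the adversary to first coordinates. Choose a smooth $\chi$ supported in $U$ with $\chi(a)\ne0$, and define

$$f^\pm(x)=g(x_1)+\theta\chi(x_1)^2(x_2\mp1)^2.$$

For small $\theta>0$, the Hessian entries on $\mathcal X$ satisfy

$$f^\pm_{11}\ge\tfrac14,\qquad f^\pm_{22}=2\theta\chi^2,\qquad(f^\pm_{12})^2\le64\theta^2\chi^2(\chi')^2\le\tfrac12\theta\chi^2.$$

So both functions are convex on $\mathcal X$ and consistent with all answers. Their unique minimizers are $(a,1)$ and $(a,-1)$. ■

*Remark 3:* Theorems 2 and 4 together classify the couplings. A matrix $C$, paired with $D=0$, admits a finite query bound for all constraints, forms and accuracies exactly when it is monotone. For $n\ge3$, a matrix $D$, paired with $C=0$, does so exactly when it is paramonotone. Skew coupling is therefore harmless in the costs but not in the preferences.

*Remark 4:* Case 3 is in the spirit of known obstructions to absolute accuracy [9], [22]. It lies in the model of [1], with one agent having a two-dimensional strategy. Hence Theorem 2 cannot extend to arbitrary local costs.

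## VI. Conclusion

For linearly coupled games on a polytope with univariate convex terms, the v-GNE set and the optimal v-GNE set can be located in distance with logarithmically many queries per term on average. This holds without an error bound when the cost coupling is monotone and the preference coupling is paramonotone. For deterministic algorithms, the count is optimal up to a constant at high accuracy, and neither matrix condition nor separability can be dropped.

Two questions remain open. The queries here may have to be made one after another, and the least number of parallel rounds is not determined. It is also not settled whether the same guarantee is available, at comparable communication cost, when each agent stores only its own part of the matrices.
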